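# Blind Identification of Randomly Active Quasi-Stationary Sources: Exploiting Non-Negativity Beyond the Dimension of the Covariance Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many quasi-stationary sources can be blindly identified from the local covariances of $N$ sensors. The guarantees for tensor decomposition and volume minimization stop at $K=N^2$ sources, the dimension of the covariance domain. We show that non-negativity of the source powers reaches much further, without local dominance, a volume criterion, or a sparsity constraint on the solution. We take $N$ large and the steering vectors uniformly random. Sources are active independently, $s$ per frame on average. Their power levels are bounded, have comparable means and are independent of the activity pattern, but may depend on one another. For $s$ between $N$ and $N^2$, up to polylogarithmic factors at both ends, there is a sharp threshold at

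$$\log K\sim N^2/(2s).$$

Below it, with high probability, the true mixing matrix is the only one with at most $K$ columns that fits $K\cdot\mathrm{poly}(N)$ frames. Above it, an open set of mixing matrices fits them. We also prove uniqueness for polynomially many sources with $s\le N^2/\mathrm{polylog}(N)$, and a global error bound that covers noise and short-term source cross-correlations. The results concern identifiability; no efficient algorithm is claimed.

**Index Terms**

Blind Source Separation, Under-determined Mixtures, Identifiability, Non-negativity, Convex Geometry, Phase Transition.

## I. INTRODUCTION

In blind separation of quasi-stationary sources (BSS-QSS), one observes local covariances $R[m]=\sum_{k=1}^K d_k[m]a_ka_k^H$ and seeks the steering vectors $a_k\in\mathbb C^N$. A main attraction of this model is that it can accommodate more sources than sensors. We study how many more.

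The algebraic approach treats BSS-QSS as a tensor decomposition and reaches $K$ of order $N^2$ [2]–[4]. It cannot go further. Once $K\ge N^2$, almost any $K$ rank-one matrices span all Hermitian matrices, and so fit any data. Fu, Ma, Huang and Sidiropoulos [1] brought in the constraint $d_k[m]\ge0$, which places the data in a convex cone. They showed that volume minimization (VolMin) identifies this cone when the powers are sufficiently scattered. This removes the need for *local dominance*, that is, for frames with a single active source. However, their theorem assumes that the matrices $a_ka_k^H$ are linearly independent, so it too requires $K\le N^2$.

Work beyond $N^2$ has relied on additional information. When the mixing matrix is *known*, sparse powers can be recovered [5]. Fengler *et al.* [6] guarantee this for all supports of size up to order $N^2/\log^2(eK/N^2)$. For known Gaussian matrices with $n$ rows and $K\gg n$ columns, Donoho and Tanner [7] locate the threshold for typical supports at $n/(2\log(K/n))$. In the *blind* setting, the closest work is that of Balkan, Kreutz-Delgado and Makeig [8], who apply dictionary learning to local covariances and evaluate it experimentally. General dictionary learning theory gives uniqueness among sparse factorizations [9], local optimality for $\ell_1$ criteria [10], and global optimality for a combined $\ell_1$ and volume criterion under a scattering condition [11]. Finally, any number of independent non-Gaussian sources can be identified from the exact distribution of the mixtures [12].

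These results leave open whether the plain model of [1], with finitely many frames and no locally dominant ones, can have a unique solution when $K\gg N^2$.

**Contributions:** We show that it can. For large random arrays and randomly active sources, non-negativity alone identifies up to $\exp((1-\epsilon)N^2/(2s))$ sources, in the range of $K$ and $s$ specified in Section III. For example, with $s=N^{3/2}$ sources active at a time, $\exp(0.49\sqrt N)$ sources are identifiable. A converse shows that the constant $1/2$ is exact. The threshold has the Donoho–Tanner form with $n=N^2$, although the mixing matrix is unknown. Uniqueness is deduced from a global linear error bound, which also gives robustness to short-term cross-correlations in the under-determined case, an issue raised in [1]. The main tool is a dual certificate built for an arbitrary competing mixing matrix, whose conditional means can be computed exactly.

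## II. PRELIMINARIES

Hermitian $N\times N$ matrices form a real space of dimension $N^2$, with $\langle X,Y\rangle=\mathrm{Tr}(XY)$. Throughout, $\ell=\log N$, and $c,C$ are positive absolute constants. We take $N$ large in terms of two fixed parameters $\epsilon,c_0\in(0,1)$. Asymptotic notation is uniform in everything else.

**Definition 1** A *candidate* is a matrix $B$ with at most $K$ unit-norm columns $b_j\in\mathbb C^N$. Let $\mathcal K(B)=\mathrm{cone}\{b_jb_j^H\}$, and let $\rho(R,B)$ be the Frobenius distance from $R$ to $\mathcal K(B)$.

By repeating columns, we may assume that a candidate has exactly $K$ of them.

**Lemma 1** *(i) If $b_j^HYb_j\le0$ for all $j$, then $\|Y\|_F\,\rho(R,B)\ge\langle Y,R\rangle$.*

*(ii) If $\|b_jb_j^H-b_j'b_j'^H\|_F\le u$ for all $j$, then $|\rho(R,B)-\rho(R,B')|\le u\sqrt N\|R\|_F$.*

*Proof:* Let $Z=\sum_jc_jb_jb_j^H$ be the projection of $R$ on $\mathcal K(B)$. Then $\langle Y,R\rangle\le\langle Y,R-Z\rangle$, which gives (i). For (ii), use the same coefficients with $B'$, and note that $\sum_jc_j=\mathrm{Tr}\,Z\le\sqrt N\|R\|_F$. ∎

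We will need three published results.

**Lemma 2** ([13]) *Consider a family of sets of VC dimension at most $V$, and $n\ge V$ i.i.d. points. Except with probability $4(2en/V)^Ve^{-n\alpha/16}$, every member of probability at least $\alpha$ has empirical frequency at least half its probability.*

**Lemma 3** ([14]) *Let a family of sets be indexed by $n$ real parameters. Suppose that the membership of each point is determined by the signs of at most $n_1$ polynomials of degree at most $n_2$ in the parameters. Then the VC dimension is at most $2n\log_2(8en_1n_2)$.*

**Lemma 4** ([15, Theorem 4.1]) *For martingale differences $Z_k$ in a Hilbert space and $r\ge2$,*

$$\Big\|\sum_kZ_k\Big\|_{L^r}\le Cr\Big\|\Big(\sum_k\mathbb E_{k-1}\|Z_k\|^2\Big)^{1/2}\Big\|_{L^r}+Cr\Big\|\max_k\|Z_k\|\Big\|_{L^r}.$$

## III. SIGNAL MODEL AND RANDOM ACTIVITY

Let $A=[a_1,\dots,a_K]$ have unit-norm columns. As in [1], the local covariances are

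$$R[m]=\sum_{k=1}^Kd_k[m]\,a_ka_k^H,\qquad m=1,\dots,M. \tag{1}$$

We make the following assumptions.

(A1) (*random activity*) Given $A$, the power vectors $d[m]$ are i.i.d. copies of $(\chi_k\xi_k)_{k\le K}$. The $\chi_k$ are i.i.d. Bernoulli with mean $p=s/K$. The vector $\xi\in(0,1]^K$ is independent of $\chi$, and $\mathbb E\xi_k\ge c_0$ for all $k$.

(A2) (*random array*) The $a_k$ are i.i.d. uniform on the unit sphere of $\mathbb C^N$.

The joint law of $\xi$ is otherwise arbitrary and may depend on $A$. In particular, $\xi\equiv\mathbf 1$ is allowed. We write $R$ for a generic frame and $S=\{k:\chi_k=1\}$ for its active set. The positive results concern the range

$$N^2\le K\le\exp(N/\ell^{400}),\qquad 1\le s\le N^2/\ell^{400}. \tag{2}$$

The powers of $\ell$ and $N$ in this paper have not been optimized, and the results should be read asymptotically.

A candidate *fits* the data if $R[m]\in\mathcal K(B)$ for all $m$. The powers it uses may be dense and need not obey (A1). We measure its error by

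$$\delta_k(B)=\min_j\|a_ka_k^H-b_jb_j^H\|_F,\qquad \Delta(B)=\sum_{k=1}^K\delta_k(B).$$

## IV. NON-NEGATIVITY-BASED BSS-QSS

### A. Identifiability

Our main result is the following.

**Theorem 1** *Suppose that (A1), (A2) and (2) hold, that $N\ge N_0(\epsilon,c_0)$, and that*

$$s\le(1-\epsilon)\frac{N^2}{2\log K},\qquad M\ge KN^{16}. \tag{3}$$

*Then, with probability at least $1-e^{-\sqrt N}$, every candidate $B$ satisfies*

$$\frac1K\sum_{k=1}^K\delta_k(B)\le\frac{N^8}{M}\sum_{m=1}^M\rho(R[m],B). \tag{4}$$

*In particular, every candidate that fits the data equals $A$ up to the order and phases of its columns.*

Thus $K$ need not be known, since it is the smallest number of sources that fits. Additional frames of the form (1), with arbitrary non-negative powers, cannot destroy uniqueness.

### B. A Deterministic Condition and the Underlying Geometry

The proof uses (A2) only through a deterministic property. Put

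$$\tau=\ell^{-40},\quad q=\lceil\ell^2\rceil,\quad\lambda=2\log K+4q,\quad\psi(x)=e^x-1-x.$$

For a unit vector $b$, let $\pi_k(b)=|b^Ha_k|^2$, and separate the large overlaps from the rest:

$$\mathcal L(b)=\{k:\pi_k(b)>\tau\},\qquad v_k(b)=\pi_k(b)\mathbf 1[k\notin\mathcal L(b)]-1/N.$$

(A3) (*well-spread array*) We have $|a_k^Ha_l|\le\tau^2/2$ for $k\ne l$, and every unit vector $b$ satisfies

$$p\sum_kv_k(b)^2\le\frac{\tau^2}2,\qquad p\sum_k\psi(\lambda|v_k(b)|)\le\Big(\frac12-\frac\epsilon4\Big)\lambda. \tag{5}$$

**Proposition 1** *Under (A1), (A3) and (2), for $N\ge N_0(\epsilon,c_0)$, every candidate satisfies*

$$\mathbb E\big\{\rho(R,B)\,\mathbf 1[\|R\|_F\le N^2]\big\}\ge N^{-6}p\,\Delta(B).$$

Proposition 1 is proved in Appendices A and B, and Theorem 1 is deduced in Appendix C. The idea is as follows.

Consider $U=\sum_{k\in S}(a_ka_k^H-I/N)$. The form $b^HUb$ is close to $1$ at active steering vectors. At any $K$ unrelated vectors it is at most about $\sqrt{2s\log K}/N$, which is below $1$ under (3). Hence $U-I$ nearly supports $\mathcal K(B)$ at $R$, like a dual certificate in sparse recovery.

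To obtain a separating hyperplane, we must adjust $U$ so that $b_j^HUb_j\le1$ holds exactly, with equality at most of the columns near active sources. The difficulty is that $B$ is arbitrary, so the $s$ adjustments could add up to a harmful bias. We solve the equations by a Neumann series in centered activity variables, in which each variable appears at most once per monomial. The conditional mean of the solution is then explicit, and the bias vanishes. Sources that $B$ omits are handled by counting: each omission frees one column of $B$, and that column helps less than the omission hurts.

### C. Noise and Short-Term Cross-Correlations

**Corollary 1** *Let $\hat R[m]$ be arbitrary Hermitian matrices, and let $\hat B$ minimize $\sum_m\rho(\hat R[m],B)$ over all candidates. On the event of Theorem 1,*

$$\frac1K\sum_k\delta_k(\hat B)\le\frac{2N^8}M\sum_m\|\hat R[m]-R[m]\|_F.$$

*Proof:* Compare $\hat B$ with $A$, use that $\rho$ is 1-Lipschitz in its first argument, and apply (4). ∎

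For sample covariances of $L$ independent circular Gaussian snapshots, $\mathbb E\|\hat R[m]-R[m]\|_F\le\mathbb E\,\mathrm{Tr}R/\sqrt L\le s/\sqrt L$. A frame length polynomial in $N$ therefore gives vanishing average error, even when $K$ is superpolynomial.

## V. SHARPNESS OF THE THRESHOLD

When more sources are active, the frames fall into the interior of the cone.

**Theorem 2** *Suppose that (A1) and (A2) hold, that $N\ge N_0(\epsilon)$, and that*

$$N^2\ell\le K\le e^{N/\ell},\qquad s\ge(1+\epsilon)\frac{N^2}{2\log(K/N^2)},\qquad M\le e^{N/2}.$$

*Then, with probability at least $1-e^{-N/3}$, all candidates in some neighborhood of $A$ fit the data. If $\xi\equiv\mathbf 1$, an independent copy of $A$ also fits the data, with the same probability bound.*

The proof is in Appendix D. The two theorems meet in the following range, where $\log(K/N^2)\sim\log K$.

**Corollary 2** *Assume (A1), (A2) and $N\ell^{401}\le s\le N^2/\ell^{400}$. Fix $\kappa>0$, and let $K=\lceil\exp(\kappa N^2/(2s))\rceil$ and $KN^{16}\le M\le e^{N/2}$. As $N\to\infty$, the probability that $A$ is the only fitting candidate, up to order and phases, tends to $1$ if $\kappa<1$ and to $0$ if $\kappa>1$.*

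## VI. CONCLUSION

For large random arrays and randomly active sources, the dimension of the covariance domain does not limit the number of identifiable sources. In the range of Corollary 2, the limit is $\exp((1+o(1))N^2/(2s))$, and non-negativity of the powers suffices to attain it. Two questions remain. For polynomial $K$, our sufficient and necessary bounds on $s$ differ by a polylogarithmic factor. Also, we have not shown that the estimator of Corollary 1 can be computed efficiently.

## APPENDIX A
### A CENTERED SOLUTION OF RANDOMLY SELECTED EQUATIONS

Assume (2), so that $p\le\tau^{10}$. Put

$$\bar p=\frac p{1-p},\qquad\eta_k=\frac{\chi_k-p}{1-p},\qquad\eta_T=\prod_{k\in T}\eta_k.$$

Thus $\eta_k=1$ for $k\in S$ and $\eta_k=-\bar p$ otherwise. Also $\mathbb E\eta_k=0$, $\mathbb E\eta_k^2=\bar p$ and $\bar pK\le2s$. Write $\mathbb P_Q$ and $\mathbb E_Q$ for conditioning on $Q\subseteq S$.

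The first lemma is a moment bound in the spirit of Kim and Vu [16].

**Lemma 5** *Let $f=\sum_{|T|=t}c_T\eta_T$ have coefficients in a Hilbert space, and set*

$$[f]^2=\max_J\sum_{T\supseteq J}\bar p^{\,|T\setminus J|}\|c_T\|^2.$$

*For $r\ge\ell$ and $|Q|\le3$, we have $\|f\|_{L^r(\mathbb P_Q)}\le8(Cr)^t[f]$.*

*Proof:* First let $Q=\emptyset$. We prove the bound without the factor 8 by induction on $t$, the case $t=0$ being trivial. Write $f=\sum_k\eta_kf_k$ with $f_k=\sum_{\max T=k}c_T\eta_{T\setminus k}$. This is a sum of martingale differences, and $\mathbb E|\eta_k|^r\le\bar p$. Lemma 4 gives

$$\|f\|_{L^r}\le Cr\|(\sqrt{\bar p}f_k)_k\|_{L^r}+Cr(\bar pK)^{1/r}\max_k\|f_k\|_{L^r}.$$

Each $f_k$, and the Hilbert-valued polynomial $(\sqrt{\bar p}f_k)_k$, has degree $t-1$ and bracket at most $[f]$. Since $(\bar pK)^{1/r}\le e^2$, the induction closes.

For general $Q$, group the terms by $T\cap Q$ and set $\eta_k=1$ on $Q$. This gives at most 8 homogeneous polynomials in the other variables, each with bracket at most $[f]$. ∎

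Call $v\in\mathbb R^K$ *$\sigma$-small* if $\|v\|_\infty\le\sigma$ and $\bar p\|v\|_2^2\le\sigma^2$. Put

$$\beta=\ell^{-20},\qquad\theta=10\beta,\qquad t_0=\lceil\ell\rceil.$$

Let $\Gamma\in\mathbb R^{K\times K}$ have zero diagonal and $\theta$-small rows, and let $z$ be a *target* with $\|z\|_\infty\le2$. For $k\in T$ and $|T|\le t_0$, define

$$c_{k,T}=\sum(-1)^n\Gamma_{k_0k_1}\cdots\Gamma_{k_{n-1}k_n}z_{k_n},$$

where the sum runs over all walks $k=k_0,\dots,k_n$, $n\ge0$, whose vertex set is exactly $T$. It converges absolutely because $\theta t_0\le1/2$. Set

$$\mu_{k,t}=\sum_{T\ni k,\,|T|=t}c_{k,T}\,\eta_{T\setminus k},\qquad\mu_k=\sum_{t=1}^{t_0}\mu_{k,t},\qquad w_k=\eta_k\mu_k. \tag{6}$$

Note that $\mu_{k,1}=z_k$.

**Lemma 6** *The following hold, with norms taken in $L^{2q}(\mathbb P_Q)$ for any $|Q|\le3$.*

*(a) $\mathbb E_{\{k\}}w=z_ke_k$, where $e_k$ is the $k$th coordinate vector.*

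*(b) $\|\mu_{k,t}\|\le\theta^{t-1}\ell^{5t}$, also after deleting any monomials. Hence $\|\mu_k-z_k\|\le20\ell^{-10}$ and $\|\mu_k\|\le3$.*

*(c) $\|v^Tw\|\le2\ell^5\sigma$ for every $\sigma$-small $v$.*

*(d) If $k\in S$, then $((I+\Gamma)w)_k=z_k+r_k$, where $r_k$ is a polynomial with $\|r_k\|\le N^{-51}$.*

*Proof:* For nonempty $T$, we have $\mathbb E_{\{k\}}\eta_T=0$ unless $T=\{k\}$. This gives (a).

For (b) and (c) we use a tree bound, as in cluster expansions. List the vertices of a walk as $u_1,\dots,u_t$ in order of first visit. Each $u_i$ with $i\ge2$ is first entered from some $u_{h(i)}$ with $h(i)<i$. Removing these steps leaves $t$ segments. The total absolute weight of all walks inside $T$ from a given vertex is at most $\sum_n(\theta t)^n\le2$. Therefore

$$\Big|\sum_{k\in T}v_kc_{k,T}\Big|\le2^{t+1}\sum_{u,h}|v_{u_1}|\prod_{i=2}^t|\Gamma_{u_{h(i)}u_i}|,$$

with at most $t!^2$ pairs $(u,h)$.

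Square this, apply Cauchy–Schwarz, and sum over $T\supseteq J$ with weights $\bar p^{|T\setminus J|}$. Fix $h$ and the positions of the elements of $J$ in $u$; there are at most $t!^2$ choices. Drop the requirement that the $u_i$ be distinct, and eliminate $u_t,\dots,u_1$ in that order. By smallness, each of $u_t,\dots,u_2$ contributes at most $\theta^2$, whether it is fixed or summed with weight $\bar p$. Likewise $u_1$ contributes at most $\sigma^2$.

So the degree-$t$ part of $v^Tw$ has bracket at most $2^{t+1}t!^2\sigma\theta^{t-1}$. Since $qt^2=O(\ell^4)$, Lemma 5 bounds its norm by

$$\sigma\theta^{t-1}\ell^{5t}. \tag{7}$$

Summing over $t$ gives (c). The same computation with $u_1=k$ fixed gives (b). Deleting monomials does not increase a bracket.

For (d), put $g_T=\sum_{l\in T}\Gamma_{kl}c_{l,T}$. Removing the first vertex of a walk shows that, for $k\in T$,

$$c_{k,T}+g_T+g_{T\setminus k}=z_k\mathbf 1[T=\{k\}].$$

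When $\eta_k=1$, multiply by $\eta_T$ and sum over $T\ni k$ with $|T|\le t_0$. This yields the identity in (d), with $r_k=\sum_{T\not\ni k,|T|=t_0}g_T\eta_T$. By (7), $\|r_k\|\le(\theta\ell^5)^{t_0}\le N^{-51}$. ∎

## APPENDIX B
### PROOF OF PROPOSITION 1

Fix $A$ and $B$. By (A3) and Gershgorin's theorem, $\sum_{k\in T}\pi_k(b)\le1+\tau$ whenever $|T|\le2/\tau+1$. It follows that every unit vector $b$ satisfies

$$|\mathcal L(b)|\le2/\tau,\qquad\sum_{k\in\mathcal L(b)}\pi_k(b)\le1+\tau. \tag{8}$$

Also, $v(b)$ is $\tau$-small by (5).

*Step 1: Classifying the sources.* Let $j(k)$ maximize $\pi_k(b_j)$, so that $\delta_k^2=2(1-\pi_k(b_{j(k)}))$. Call $k$ *missing* if $\pi_k(b_{j(k)})<1-\beta$. Let $\nu$ be the number of missing sources; then $\nu\le\Delta/\sqrt\beta$.

If $k$ is not missing, (8) gives $\pi_l(b_{j(k)})\le2\beta$ for all $l\ne k$. Thus distinct non-missing sources have distinct $j(k)$. Call the other $\nu$ columns of $B$ *spare*.

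Two distinct sources are *partners* if both lie in $\mathcal L(b_j)$ for some spare $b_j$. By (8), there are at most $4\nu/\tau^2$ ordered pairs of partners. A *hub* is a source with more than $\tau^{-3}$ partners, so there are at most $4\tau\nu$ hubs. Let $P_k$ be the set of partners of $k$, except that $P_k=\emptyset$ for hubs.

Put $\gamma=c_0\beta/8$. We divide the sources into three classes, and assign each source a test vector $f_k$ and a value $y_k$.

- *Raised* sources are the missing sources that are not hubs. There are at least $(1-4\tau)\nu$ of them. Set $f_k=a_k$ and $y_k=1+\beta/2$.
- *Lowered* sources are the hubs, and the non-missing sources with $\pi_k(b_j)\ge1-2\beta$ for some spare $b_j$. By (8), there are at most $(1+4\tau)\nu$ of them. Set $f_k=a_k$ and $y_k=1-\gamma$.
- *Regular* sources are all the others. Set $f_k=b_{j(k)}$ and $y_k=1-\tau^4|P_k|$.

*Step 2: The certificate.* With $\zeta=N^{-3}$ and the convention $0/0=0$, define

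$$D_k=a_ka_k^H-f_kf_k^H,\qquad X_k=a_ka_k^H-\frac IN+\zeta\frac{D_k}{\|D_k\|_F},\qquad U(w)=\sum_lw_lX_l,$$

$$G_{kl}=f_k^HX_lf_k+6\beta\,\mathbf 1[l\in P_k].$$

We seek weights satisfying

$$(Gw)_k=y_k\quad\text{for all }k\in S. \tag{9}$$

We have $1-2\beta\le G_{kk}\le1$, and $|G_{kl}|\le9\beta$ for $l\ne k$. The off-diagonal part of row $k$ is the sum of three vectors: the off-diagonal part of $v(f_k)$, a vector with entries at most $\zeta$, and a vector with at most $2\tau^{-3}$ nonzero entries, each at most 1. Since $\bar p\le2\tau^{10}$, this part is $9\beta$-small. Hence $G=\mathrm{Diag}(G_{kk})(I+\Gamma)$ with $\Gamma$ as in Appendix A.

Let $w$ be given by (6) for the target $z_k=y_k/G_{kk}$. Let $w^{(l)}$ be given by (6) for the target $e_l$.

*Step 3: The expected margin.* Define the affine functions

$$\phi_k(x)=y_k-1-6\beta\sum_{l\in P_k}x_l+\langle U(x),D_k\rangle.$$

If $x$ solves (9), then $\phi_k(x)=a_k^HU(x)a_k-1$ for $k\in S$. By Lemma 6(a),

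$$\mathbb E_{\{k\}}\phi_k(w)=y_k-1+\frac{y_k}{G_{kk}}\Big(\frac{\|D_k\|_F^2}2+\zeta\|D_k\|_F\Big).$$

Put $\Phi=\sum_{k\in S}\xi_k\phi_k(w)$. Since $\xi$ is independent of $\chi$ and $c_0\le\mathbb E\xi_k\le1$,

$$\frac{\mathbb E\Phi}p\ge\frac{c_0\beta}2(1-4\tau)\nu-\gamma(1+4\tau)\nu-4\tau^2\nu+\frac{c_0\zeta}2\sum_{k\text{ regular}}\delta_k\ \ge\ \frac{c_0\zeta}2\Delta. \tag{10}$$

For the last inequality, the first three terms total at least $c_0\beta\nu/4$, and there are at most $3\nu$ non-regular sources, each with $\delta_k\le\sqrt2$.

*Step 4: A good event.* Let $\mathcal G$ be the event that all of the following hold.

1. $|S|\le N^2/10$, and $w$ and all $w^{(l)}$, $l\in S$, have $\ell_1$ norm at most $N^2$.
2. For each of these vectors, the residuals $r_k$, $k\in S$, are at most $N^{-50}$ in modulus.
3. $|w_k-1|\le1/4$ for $k\in S$, and $|w_l|\le\tau^4$ for $l\notin S$.
4. $|v(b)^Tw|\le\ell^{-30}$ for all $b\in\{a_k,b_{j(k)}:k\in S\}$.
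5. $v(b_j)^Tw\le1-\epsilon/8$ for all $j$.

We claim that

$$\mathbb P_Q(\mathcal G^c)\le N^5e^{-q}\qquad\text{for }|Q|\le1. \tag{11}$$

A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Moreover, for any events $\mathcal B_k$ and any $Q$,

$$\mathbb P_Q(\mathcal B_k\text{ holds for some }k\in S)\le(s+|Q|)\max_k\mathbb P_{Q\cup\{k\}}(\mathcal B_k).$$

Items 1–4 follow from these two facts and Lemma 6, with the union bound applied at most twice. For item 1 we also use Chernoff's bound on $|S|$ and the inequality

$$\|w\|_1\le\sum_{k\in S}|\mu_k|+\bar p\sum_k|\mu_k|. \tag{12}$$

For the inactive coordinates in item 3 we use $\|\bar p\max_l|\mu_l|\|_{L^q}\le3\bar pK^{1/q}\le4\sqrt{\bar p}$.

Item 5 requires a bound over all $K$ columns. The term with $k\in Q$ is at most $2\tau$ by item 3. So put $V_{jk}=v_k(b_j)$ for $k\notin Q$, and $V_{jk}=0$ otherwise. Write

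$$w_k=(\chi_k-p)+\eta_k\sum_t\tilde\mu_{k,t},$$

where $\tilde\mu_{k,1}=z_k-1+p=O(\beta)$ and $\tilde\mu_{k,t}=\mu_{k,t}$ for $t\ge2$. Since $\mathbb Ee^{x(\chi_k-p)}\le e^{p\psi(|x|)}$, (5) gives

$$\mathbb P_Q\Big(\max_j\sum_kV_{jk}(\chi_k-p)>1-\frac\epsilon4\Big)\le Ke^{-\lambda/2}=e^{-2q}. \tag{13}$$

Let $\varepsilon_k$ be independent signs, and put $Z=\max_j|\sum_k\varepsilon_k\chi_kV_{jk}|$. Since $\cosh x-1\le\psi(|x|)$, we similarly have $\mathbb Ee^{\lambda Z}\le2Ke^{\lambda/2}\le e^\lambda$. Hence $\|Z\|_{L^{2q}}\le1+2q/\lambda\le2$.

We treat the remaining terms by decoupling. Fix $t$. For a uniformly random $\mathcal I\subseteq\{1,\dots,K\}$, let $\mu_k^{\mathcal I}$ consist of the monomials of $\tilde\mu_{k,t}$ that avoid $\mathcal I$. Then

$$\sum_kV_{jk}\eta_k\tilde\mu_{k,t}=2^t\,\mathbb E_{\mathcal I}\sum_{k\in\mathcal I}V_{jk}\eta_k\mu_k^{\mathcal I}.$$

For fixed $\mathcal I$, symmetrize conditionally on the variables outside $\mathcal I$. Then apply the contraction principle conditionally on $\chi$ [17, Lemma 6.3 and Theorem 4.4], followed by Cauchy–Schwarz. This gives

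$$\Big\|\max_j\Big|\sum_{k\in\mathcal I}V_{jk}\eta_k\mu_k^{\mathcal I}\Big|\Big\|_{L^q}\le3\Big\|\max_{k\in S}|\mu_k^{\mathcal I}|\Big\|_{L^{2q}}\|Z\|_{L^{2q}}.$$

The maximum over $S$ costs a factor $(s+1)^{1/(2q)}\le2$. By Lemma 6(b), the right side is $O(\beta)$ for $t=1$ and $O(\theta^{t-1}\ell^{5t})$ for $t\ge2$. Multiplying by $2^t$ and summing gives $O(\ell^{-10})$. Together with (13), this establishes item 5 and (11).

Finally, let $\mathcal G'$ be the event that $|v(b_j)^Tw|\le\ell^{-30}$ for every spare $b_j$ with $\mathcal L(b_j)\cap S\ne\emptyset$. By (8) and Lemma 6(c),

$$\mathbb P(\mathcal G'^c)\le(2\nu/\tau)\,p\,e^{-q}. \tag{14}$$

*Step 5: Exact feasibility.* Work on $\mathcal G\cap\mathcal G'$. By item 2, the $S\times S$ matrix with entries $((I+\Gamma)w^{(l)})_k$ is entrywise within $N^{-50}$ of the identity. Adding a suitable combination of the $w^{(l)}$ to $w$ therefore gives an exact solution $\hat w$ of (9), with $\|\hat w-w\|_1\le N^{-40}$. Put $U=U(\hat w)$. We show that

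$$b_j^HUb_j\le1\quad\text{for all }j. \tag{15}$$

By (8) and items 1 and 3, every unit vector $b$ satisfies

$$b^HUb=\sum_{l\in\mathcal L(b)\cap S}\pi_l(b)\hat w_l+v(b)^Tw+O(\tau). \tag{16}$$

Active weights lie in $[1/2,2]$, and inactive ones have modulus at most $2\tau^4$. So (9) gives

$$f_k^HUf_k\le y_k-3\beta|P_k\cap S|+\tau^4|P_k|,\qquad k\in S. \tag{17}$$

By (16) and item 4, $\pi_k(f_k)\hat w_k\le f_k^HUf_k+o(\beta)$. Thus, up to $o(\beta)$, an active source has

$$\hat w_k\le\begin{cases}1+\beta&\text{always},\\1+\beta/2&\text{if it is raised},\\1-\gamma&\text{if it is lowered or has an active partner}.\end{cases} \tag{18}$$

The last line uses the fact that hubs are lowered. We now check each column.

- Suppose $j=j(k)$ for an inactive non-missing $k$, or $b_j$ is spare with $\mathcal L(b_j)\cap S=\emptyset$. The sum in (16) is $O(\beta)$, so item 5 gives (15).
- Suppose $j=j(k)$ for an active regular $k$. Then (17) gives (15).

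In the remaining cases $v(b_j)^Tw=o(\beta)$, by item 4 or by $\mathcal G'$. It suffices to bound the sum in (16) by $1-\gamma+o(\beta)$, which we do using (8) and (18).

- Suppose $j=j(k)$ for an active, non-missing, lowered $k$. With $\pi=\pi_k(b_j)\ge1-\beta$, the sum is at most $\pi(1-\gamma)+(1+\tau-\pi)(1+\beta)+o(\beta)$.
- Suppose $b_j$ is spare and $|\mathcal L(b_j)\cap S|\ge2$. All these sources have active partners, so the sum is at most $(1+\tau)(1-\gamma)+o(\beta)$.
- Suppose $b_j$ is spare and $\mathcal L(b_j)\cap S=\{k\}$. Up to $o(\beta)$, the sum is at most $1-\gamma$, $(1-\beta)(1+\beta/2)$ or $(1-2\beta)(1+\beta)$, according as $k$ is lowered, raised or regular.

This proves (15).

*Step 6: Conclusion.* Put $\omega_k=|y_k-1|+|P_k|+2\|D_k\|_F$. Then $\phi_k$ is $\omega_k$-Lipschitz for the $\ell_1$ norm, and $|\phi_k(0)|\le\omega_k$. By Step 1, $\omega_k\le N$ and $\sum_k\omega_k\le N\Delta$.

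On $\mathcal G\cap\mathcal G'$ we have $\|R\|_F\le N^2$ and $\|U-I\|_F\le3N^2$. By (15) and Lemma 1(i),

$$3N^2\rho(R,B)\ge\sum_{k\in S}\xi_k\phi_k(\hat w)\ge\Phi-N^{-40}\sum_{k\in S}\omega_k. \tag{19}$$

It remains to show that the bad events contribute little *relative to $p\Delta$*, which may be arbitrarily small. Expanding the square and using Lemma 6(b) gives $\mathbb E_{\{k\}}(\sum_{l\in S}|\mu_l|)^2\le9\,\mathbb E_{\{k\}}|S|^2$. So (12) yields $\mathbb E_{\{k\}}\|w\|_1^2\le N^4$. By Cauchy–Schwarz and (11),

$$\mathbb E\{|\Phi|\mathbf 1_{\mathcal G^c}\}\le p\sum_k\omega_k\cdot2N^2(N^5e^{-q})^{1/2}\le N^{-10}p\Delta.$$

On $\mathcal G$ we have $|\Phi|\le N^5$. Hence (14) gives $\mathbb E\{|\Phi|\mathbf 1_{\mathcal G\setminus\mathcal G'}\}\le N^{-10}p\Delta$. Integrating (19) over $\mathcal G\cap\mathcal G'$ and using (10), we obtain

$$3N^2\,\mathbb E\{\rho(R,B)\mathbf 1[\|R\|_F\le N^2]\}\ge\Big(\frac{c_0}2N^{-3}-3N^{-10}\Big)p\Delta.$$

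The proposition follows. ∎

## APPENDIX C
### PROOF OF THEOREM 1

*Step 1: A random array satisfies (A3).* For fixed $b$, we have $\mathbb P(\pi_k(b)>x)=(1-x)^{N-1}$. The coherence bound therefore fails with probability at most $K^2(1-\tau^4/4)^{N-1}\le e^{-2\sqrt N}$.

Realize the $a_k$ as the normalized rows of a $K\times N$ Gaussian matrix. By Chevet's inequality and Gaussian concentration [18], except with probability $e^{-cN}$, this matrix has $\ell_2\to\ell_4$ norm at most $C(\sqrt N+K^{1/4})$ and all its rows have norm at least $\sqrt N/2$. Then $\sum_k\pi_k(b)^2\le CK/N^2$ for all $b$. So $p\sum_kv_k(b)^2\le Cs/N^2$, which gives the first inequality in (5).

If $K\le N^{10}$, then $\lambda\tau=o(1)$. The second inequality in (5) then follows from the first, since $\psi(x)\le x^2$ on $[0,1]$.

If $K>N^{10}$, majorize the sum in the second inequality by

$$F(b)=\sum_k\psi\big(\lambda|\min(\pi_k(b),\tau)-1/N|\big).$$

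Each term lies in $[0,K^{0.1}]$, and $F$ is $K^2$-Lipschitz. At a fixed $b$, Hoeffding's inequality gives $F\le\mathbb EF+K^{0.7}$ except with probability $e^{-2K^{0.2}}$. Take a $K^{-2}$-net of size at most $(3K^2)^{2N}$. Except with probability $e^{-N}$, we get $p\sup_bF\le p\,\mathbb EF+o(1)$.

The variable $N\pi_k(b)$ has mean 1, variance below 1, and a uniformly exponential tail. Since $\psi(x)\le x^2e^x/2$ for $x\ge0$ and $\lambda=o(N)$, conditions (2) and (3) give

$$p\,\mathbb EF\le(1+o(1))\frac{s\lambda^2}{2N^2}\le(1-\epsilon+o(1))\frac\lambda2.$$

Thus (A3) holds. We fix such an $A$ from now on.

*Step 2: A uniform sampling event.* Write $\bar\rho(R,B)=\rho(R,B)\mathbf 1[\|R\|_F\le N^2]$. Fix $1\le n\le K$ and a choice of $K-n$ columns of $A$. Consider the sets

$$\{R:\bar\rho(R,B')>u\},\qquad u>0, \tag{20}$$

where $B'$ consists of those columns and $n$ arbitrary unit vectors. There are $2Nn+1$ real parameters.

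By Carathéodory's theorem, $\rho(R,B')\le u$ exactly when some linearly independent set of generators has a non-negative least-squares fit to $R$ with residual at most $u$. By Cramer's rule, this is decided by the signs of at most $(N^2+2)(K+1)^{N^2}$ polynomials of degree $O(N^2)$. By Lemma 3 and (2), the VC dimension is at most $nN^4$.

Apply Lemma 2 with $\alpha_n=n/(4KN^{10})$, and take a union bound over $n$ and the retained columns. For $M\ge KN^{16}$, the failure probability is at most

$$4\sum_{n\ge1}\Big(KM^{N^4}e^{-M/(64KN^{10})}\Big)^n\le e^{-N}.$$

Outside this event, every set (20) of probability at least $\alpha_n$ has empirical frequency at least half its probability.

*Step 3: An arbitrary candidate.* Let $\Delta=\Delta(B)>0$ and $u_0=N^{-6}p\Delta/2$. We always have $\bar\rho(R,B)\le\sum_{k\in S}\delta_k\le\Delta$. Proposition 1 therefore gives

$$\int_{u_0}^\Delta\mathbb P(\bar\rho(R,B)>u)\,du\ge u_0.$$

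Since $\log(\Delta/u_0)\le N/2$, some $u>0$ satisfies

$$\mathbb P(\bar\rho(R,B)>u)\ge N^{-7}p\Delta/u. \tag{21}$$

Necessarily $u\le N^2$.

For every $k$ with $\delta_k\le u/(4N^3)$, replace the nearest column $b_{j(k)}$ by $a_k$. These columns are distinct by (8). The resulting $B'$ consists of $K-n$ columns of $A$ and $n\le4N^3\Delta/u$ other vectors. By Lemma 1(ii), $|\bar\rho(R,B)-\bar\rho(R,B')|\le u/4$.

Thus the set $\{R:\bar\rho(R,B')>u/2\}$ has probability at least the right side of (21). This forces $n\ge1$. Since $p\ge1/K$, that probability is also at least $\alpha_n$. On this set $\rho(R,B)>u/4$, so Step 2 yields

$$\frac1M\sum_m\rho(R[m],B)\ge\frac u4\cdot\frac{N^{-7}p\Delta}{2u}\ge N^{-8}\frac\Delta K.$$

This is (4). If $B$ fits the data, then $\Delta(B)=0$. The $K$ distinct matrices $a_ka_k^H$ then all occur among the $b_jb_j^H$, which proves uniqueness. ∎

## APPENDIX D
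### PROOF OF THEOREM 2

Put $\Lambda=\log(K/N^2)$, so that $\log\ell\le\Lambda\le N/\ell$. Define

$$\mathcal N=\Big\{\Sigma=\Sigma^H:\ \|\Sigma-I\|_2\le\ell^{-1/3},\ \ \|\Sigma-I\|_F^2\le\frac{2\Lambda}{1+\epsilon/3}\Big\}.$$

*Step 1: $\mathcal N$ lies in the interior of $\mathcal K(A)$.* We bound half-space probabilities by a change of measure, a method used for random polytopes in [19]. If $\Sigma\in\mathcal N$ is not interior, there is a Hermitian $Y\ne0$ with $\langle Y,\Sigma\rangle\ge0$ and $a_k^HYa_k\le0$ for all $k$.

Fix any $\Sigma\in\mathcal N$ and any $Y\ne0$ with $\langle Y,\Sigma\rangle\ge0$, and let $g\sim\mathcal{CN}(0,\Sigma)$. The variable $W=g^HYg-\langle Y,\Sigma\rangle$ is a nonzero linear combination of independent centered exponentials. Hence $\mathbb EW^4\le9(\mathbb EW^2)^2$. By Cauchy–Schwarz and Hölder's inequality,

$$\mathbb P(g^HYg>0)\ge\mathbb P(W>0)\ge\frac{(\mathbb E|W|)^2}{4\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\mathbb EW^4}\ge\frac1{36}.$$

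The log-likelihood ratio of $\mathcal{CN}(0,\Sigma)$ to $\mathcal{CN}(0,I)$, evaluated at $g$, has variance $\|\Sigma-I\|_F^2\le2\Lambda$. Its mean is

$$\mathrm{Tr}(\Sigma-I)-\log\det\Sigma=\big(\tfrac12+o(1)\big)\|\Sigma-I\|_F^2.$$

By Chebyshev's inequality, it exceeds $(1-\epsilon/5)\Lambda$ with probability at most $1/72$. Changing measure, a uniform unit vector $a$ satisfies

$$\mathbb P(a^HYa>0)\ge\alpha:=e^{-(1-\epsilon/5)\Lambda}/72.$$

The sets $\{a:a^HYa>0\}$ have VC dimension at most $N^2$. By Lemma 2, each one of probability at least $\alpha$ contains some $a_k$, except with probability

$$4\exp\big(N^2(\Lambda+\log2e)-N^2e^{\epsilon\Lambda/5}/1152\big)\le e^{-N}.$$

This excludes every separating $Y$ simultaneously.

*Step 2: Equal-power frames lie in $\mathcal N$ after scaling.* Since $s\ge N\ell/2$, Chernoff's bound gives $r:=|S|\ge(1+\epsilon/2)N^2/(2\Lambda)$ except with probability $e^{-N}$. Condition on such an $S$, and put

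$$\Sigma_S=\frac Nr\sum_{k\in S}a_ka_k^H.$$

The sub-Gaussian covariance bound [18, Theorem 4.6.1] gives $\|\Sigma_S-I\|_2\le C\sqrt{N/r}\le\ell^{-1/3}$, except with probability $2e^{-N}$. Direct computation gives $\mathbb E\|\Sigma_S-I\|_F^2\le N^2/r$.

On the set where $\|\Sigma_S\|_2\le2$, the function $\|\Sigma_S-I\|_F$ is $\sqrt{8N/r}$-Lipschitz in $(a_k)_{k\in S}$. Extend it to a function $F$ with the same Lipschitz constant. Concentration on products of spheres [20] gives

$$\mathbb P\big(|F-\mathbb EF|>N^{3/4}/\sqrt r\big)\le2e^{-cN^{3/2}}.$$

By Markov's inequality, $\|\Sigma_S-I\|_F\le(N+1)/\sqrt r$ with probability at least $1/N$. This exceeds the two exceptional probabilities combined, so $\mathbb EF\le(1+o(1))N/\sqrt r$. Consequently $\Sigma_S\in\mathcal N$ except with probability $Ce^{-N}$.

*Step 3: Conclusion.* Take a union bound over the $M\le e^{N/2}$ frames. All active powers are positive, so each $R[m]$ is a positive multiple of its $\Sigma_S$ plus an element of $\mathcal K(A)$. By Step 1, it is interior to $\mathcal K(A)$. Finitely many interior points remain in the cone under all sufficiently small perturbations of the generators. This proves the first assertion.

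If $\xi\equiv\mathbf 1$, each $R[m]$ is itself a multiple of its $\Sigma_S$. Applying Step 1 to an independent copy of $A$ proves the second assertion. ∎

## REFERENCES

[1] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] L. De Lathauwer and J. Castaing, "Blind identification of underdetermined mixtures by simultaneous matrix diagonalization," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173, 2016.

[4] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[5] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

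[6] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266, 2019.

[7] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[8] O. Balkan, K. Kreutz-Delgado, and S. Makeig, "Covariance-domain dictionary learning for overcomplete EEG source identification," arXiv:1512.00156, 2015.

[9] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] R. Gribonval and K. Schnass, "Dictionary identification—sparse matrix-factorization via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[11] Y. Sun and K. Huang, "Global identifiability of overcomplete dictionary learning via L1 and volume minimization," in *Proc. ICLR*, 2025.

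[12] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, vol. 11, 2004.

[13] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, vol. 47, 1993.

[14] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[16] J. H. Kim and V. H. Vu, "Concentration of multivariate polynomials and its applications," *Combinatorica*, vol. 20, 2000.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures and Algorithms*, vol. 3, 1992.

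[20] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
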